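# A Direct Proof of the Error Bound for Maximum Variance Unfolding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Paprotny and Garcke that, on a manifold isometric to a convex set, Maximum Variance Unfolding (MVU) recovers the squared geodesic distances with relative $l^1$-error at most $3\epsilon$. Here $\epsilon$ is the relative error of the squared graph distances. The proof needs neither the reformulation of MVU as a best approximation problem nor a perturbation lemma for such problems. For $\epsilon\le 1$, a change in its last line improves the constant to $\epsilon(3-\epsilon)/(1+\epsilon)$, which we show to be optimal for $\epsilon\le 1/3$.

## 1 Introduction

Data with many coordinates often depend on only a few underlying parameters. Nonlinear dimensionality reduction models such data as a sample from a manifold and seeks Euclidean coordinates that reproduce the distances measured along it. IsoMap [TdSL00] estimates these distances by shortest paths in a neighborhood graph. Maximum Variance Unfolding [WS06], in the form studied in [SBXD06], instead spreads the points as widely as possible without lengthening any edge of that graph.

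Paprotny and Garcke [PG12, Theorem 3] proved that MVU inherits the accuracy of the shortest path estimates, on average and up to a factor of 3, whenever the manifold is isometric to a convex set. Their proof has three stages. They first show that MVU is equivalent to a best $l^1$-approximation of the graph distance matrix. They then prove a perturbation lemma for best approximations in a normed function space. Finally, they translate MVU into that setting and verify the hypotheses of the lemma.

In this paper, we shall instead separate the errors by sign. No squared distance can be overestimated by more than a fraction $\epsilon$, so the overestimates add up to at most $\epsilon$ times the true total. Since MVU maximizes the sum of the squared distances, the underestimates can outweigh the overestimates by at most the same amount. Thus they add up to at most $2\epsilon$ times the true total, and the theorem follows.

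The complete proof is in Section 3. Section 4, on which it does not depend, shows that the same argument yields the optimal constant.

### 1.1 Related Work

The closest work is [PG12]. Two elementary observations used below already appear there: feasible distances are bounded by graph distances, and a contracted copy of the true configuration is feasible. We prove both where they are needed. Our simplification consists in passing from them to the conclusion in one step. That step uses the identity $|t|=2\max(t,0)-t$, a classical device familiar from Scheffé's lemma [Sch47].

Arias-Castro and Pelletier [AP13] analyze MVU through a continuum limit. They enclose the optimal value between a Lipschitz upper bound and a lower bound obtained by contraction. They also show that the continuum problem recovers an isometry in the convex case, which corresponds to $\epsilon=0$ below. Their convergence results concern random samples and involve Lipschitz extension and covering arguments.

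The finite-sample inequality of [PG12] is adapted to latent position graphs in [ACPV18, Proposition 2], and it is used in [AJP20, Section 5.2] to bound the error of the embedded points. Both papers refer to [PG12] for its proof. We know of no shorter published proof and of no earlier determination of the optimal constant.

## 2 The $\mathbb{EDM}$-Formulation of Maximum Variance Unfolding

### 2.1 Preliminaries

We keep the notation of [PG12]. Thus $\underline N:=\{1,\dots,N\}$, and $\mathcal E^d$ is $d$-dimensional Euclidean space, with norm $|\cdot|$. Inequalities between matrices are entrywise, $\|A\|_1:=\sum_{i,j}|a_{ij}|$, and $t_+:=\max(t,0)$. All distance matrices contain *squared* distances.

**Definition 1** *The* distance matrix *of points $x_1,\dots,x_N$ in a Euclidean space is $(|x_i-x_j|^2)_{i,j\in\underline N}$. The set of all such matrices, with no restriction on the dimension, is denoted by $\mathbb{EDM}^N$.*

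**Definition 2** *Let $G=(\underline N,E,d^w)$ be a connected undirected graph with edge weights $d^w_{ij}>0$. The* length *of a path is the sum of $\sqrt{d^w_{ij}}$ over its edges. The* graph distance matrix *is $D^G=(d^G_{ij})$, where $\sqrt{d^G_{ij}}$ is the least length of a path from $i$ to $j$.*

### 2.2 Maximum Variance Unfolding

MVU maximizes the sum of the entries of a Euclidean distance matrix subject to the edge constraints [PG12, (2.5)]. As these entries are nonnegative, the program reads

$$
\max_{D\in\mathbb{EDM}^N}\ \|D\|_1\qquad\text{s.t.}\quad d_{ij}\le d^w_{ij},\ \ \{i,j\}\in E. \tag{2.1}
$$

In the classical case, $d^w_{ij}$ is the squared distance between two data points in the ambient space. We allow arbitrary positive weights.

## 3 Asymptotic Result

The hypotheses are those of [PG12, Assumption 1].

**Assumption 1**

1. *The compact Riemannian manifold $\mathcal M$ is isometric to a convex subset of $\mathcal E^d$.*
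2. *The points $y_1,\dots,y_N$ lie in $\mathcal M$, and $D^{\mathcal M}$ has the entries $d^{\mathcal M}_{ij}:=\operatorname{dist}^2_{\mathcal M}(y_i,y_j)$.*
3. *For some $\epsilon\ge0$, the graph $G=(\underline N,E,d^w)$ satisfies $(1-\epsilon)D^{\mathcal M}\le D^G\le(1+\epsilon)D^{\mathcal M}$.*

**Theorem 1 (Theorem 3 in [PG12])** *Under Assumption 1, every solution $D$ of* (2.1) *obeys*

$$
\|D-D^{\mathcal M}\|_1\le 3\epsilon\,\|D^{\mathcal M}\|_1\le 3\epsilon\,(N\operatorname{diam}\mathcal M)^2 .
$$

*Proof.* Let $D$ be the distance matrix of $x_1,\dots,x_N$. Along a shortest path $i=\gamma_0,\dots,\gamma_k=j$, we have $|x_i-x_j|\le\sum_l|x_{\gamma_{l-1}}-x_{\gamma_l}|\le\sum_l\sqrt{d^w_{\gamma_{l-1}\gamma_l}}=\sqrt{d^G_{ij}}$. Hence

$$
D\le(1+\epsilon)D^{\mathcal M}. \tag{3.1}
$$

Shortest curves in a convex set are segments, so $D^{\mathcal M}$ is the distance matrix of the images $z_i\in\mathcal E^d$ of the $y_i$. If $\epsilon\le1$, the points $\sqrt{1-\epsilon}\,z_i$ are feasible, because $(1-\epsilon)d^{\mathcal M}_{ij}\le d^G_{ij}\le d^w_{ij}$ on every edge. Optimality of $D$ gives

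$$
\|D\|_1\ge(1-\epsilon)\|D^{\mathcal M}\|_1, \tag{3.2}
$$

which holds trivially for $\epsilon>1$ as well. Now sum $|t|=2t_+-t$ over the entries of $D-D^{\mathcal M}$ and apply (3.1) and (3.2):

$$
\|D-D^{\mathcal M}\|_1
=2\sum_{i,j}(d_{ij}-d^{\mathcal M}_{ij})_+ +\big(\|D^{\mathcal M}\|_1-\|D\|_1\big)
\le 2\epsilon\|D^{\mathcal M}\|_1+\epsilon\|D^{\mathcal M}\|_1. \tag{3.3}
$$

Finally, each of the $N^2$ entries of $D^{\mathcal M}$ is at most $(\operatorname{diam}\mathcal M)^2$. □

**Remark 1** *Optimality enters only through* (3.2). *Any feasible $D$ with $\|D\|_1\ge(1-\eta)\|D^{\mathcal M}\|_1$ therefore has error at most $(2\epsilon+\eta)\|D^{\mathcal M}\|_1$. This covers approximate solutions of* (2.1).

**Remark 2** *The best approximation property [PG12, Theorem 2] is no longer needed, but it can still be read off from the first step, as in [PG12]. The path estimate gives $D\le D^G$ for every matrix of squared distances of a pseudometric that satisfies the edge constraints. For such matrices, $\|D-D^G\|_1=\|D^G\|_1-\|D\|_1$. On any set of them, maximizing $\|D\|_1$ is thus the same as minimizing $\|D-D^G\|_1$.*

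## 4 Additional Observations

### 4.1 An Improved Constant

In (3.3), we measured each overestimate against the true squared distance. Measuring it against the computed one gives slightly more.

**Theorem 2** *If Assumption 1 holds with $\epsilon\le1$, then every solution $D$ of* (2.1) *obeys*

$$
\|D-D^{\mathcal M}\|_1\le c(\epsilon)\,\|D^{\mathcal M}\|_1,\qquad c(\epsilon):=\frac{\epsilon(3-\epsilon)}{1+\epsilon}.
$$

*Proof.* By (3.1), $(d_{ij}-d^{\mathcal M}_{ij})_+\le\frac{\epsilon}{1+\epsilon}d_{ij}$. The identity in (3.3), followed by (3.2), yields

$$
\|D-D^{\mathcal M}\|_1\le\|D^{\mathcal M}\|_1-\frac{1-\epsilon}{1+\epsilon}\|D\|_1\le\Big(1-\frac{(1-\epsilon)^2}{1+\epsilon}\Big)\|D^{\mathcal M}\|_1=c(\epsilon)\|D^{\mathcal M}\|_1.\qquad\square
$$

### 4.2 Optimality of the Constant

To approach equality, we need (3.2) to be tight, while nearly every pair of points is either collapsed or stretched as far as (3.1) allows. Two cliques sharing one vertex achieve this. The rearrangement of optimal configurations around a separator is studied in general in [GHW08].

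**Proposition 1** *Let $0<\epsilon\le1/3$ and $N=2m+1$ with $m\ge2$. There are an instance of Assumption 1 with $d=5$ and a solution $D$ of* (2.1) *such that*

$$
\frac{\|D-D^{\mathcal M}\|_1}{\|D^{\mathcal M}\|_1}=\Big(1-\frac1N\Big)c(\epsilon)+\frac{\epsilon}{N}. \tag{4.1}
$$

*Moreover, $\mathcal M$ can be taken to be a smooth submanifold with boundary of $\mathcal E^{15}$, with squared ambient distances as edge weights.*

*Proof.* *The instance.* Let $u_1,\dots,u_m\in\mathcal E^2$ be the $m$-th roots of unity, so that $\sum_i u_i=0$. Let $\mathcal M$ be the closed ball of radius 2 about the origin of $\mathcal E^1\times\mathcal E^2\times\mathcal E^2$, and take the distinct points

$$
y_i:=\big(\sqrt{1-3\epsilon},\,2\sqrt\epsilon\,u_i,\,0\big),\quad
y_{m+i}:=\big(-\sqrt{1-3\epsilon},\,0,\,2\sqrt\epsilon\,u_i\big)\quad(i\in\underline m),\qquad y_N:=0 .
$$

With $A:=\{1,\dots,m\}$ and $B:=\{m+1,\dots,2m\}$, we have

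$$
d^{\mathcal M}_{iN}=1+\epsilon\quad(i\ne N),\qquad d^{\mathcal M}_{ij}=4(1-\epsilon)\quad(i\in A,\ j\in B).
$$

Let $G$ consist of the cliques on $A\cup\{N\}$ and $B\cup\{N\}$, with $d^w_{ij}:=(1-\epsilon)d^{\mathcal M}_{ij}$. The edges at $N$ have length $r:=\sqrt{1-\epsilon^2}$. By the triangle inequality, every edge is a shortest path, so $d^G_{ij}=(1-\epsilon)d^{\mathcal M}_{ij}$ on edges. Every path from $i\in A$ to $j\in B$ visits $N$, so for these pairs $d^G_{ij}=4r^2=(1+\epsilon)d^{\mathcal M}_{ij}$. Thus Assumption 1 holds.

*A solution.* Any points $x_1,\dots,x_n$ satisfy

$$
\sum_{i,j}|x_i-x_j|^2=2n\sum_i|x_i|^2-2\Big|\sum_i x_i\Big|^2. \tag{4.2}
$$

If a feasible configuration is translated so that $x_N=0$, then $|x_i|\le r$ for all $i$. By (4.2), its objective value is at most $4mNr^2$. This value is attained by the feasible configuration on the real line with $x_i=r$ on $A$, $x_i=-r$ on $B$, and $x_N=0$. Its distance matrix $D$ therefore solves (2.1).

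*The error.* Each of the $2m^2$ ordered pairs between $A$ and $B$ contributes $4\epsilon(1-\epsilon)$. Each of the $4m$ ordered pairs between $N$ and another vertex contributes $\epsilon(1+\epsilon)$. By (4.2), the pairs within $A$ contribute $4\epsilon\sum_{i,j}|u_i-u_j|^2=8\epsilon m^2$ in total, as do those within $B$. Hence

$$
\|D-D^{\mathcal M}\|_1=8m^2\epsilon(3-\epsilon)+4m\epsilon(1+\epsilon).
$$

Since $\sum_i y_i=0$, (4.2) also gives $\|D^{\mathcal M}\|_1=4mN(1+\epsilon)$. Division yields (4.1).

*The embedding.* We contract $\mathcal M$ and restore the lost length by loops in additional coordinates, an elementary case of an idea of Nash [Nas54]. Choose a smooth unit-speed curve $\sigma:\mathbb R\to\mathcal E^2$ that vanishes at each of the finitely many numbers occurring as coordinates of the $y_i$. To obtain one, fix a smooth closed curve through the origin that is straight near the origin. Traverse a suitably scaled copy of it between any two consecutive such numbers, and continue straight at both ends. For $y=(y^1,\dots,y^5)$, set

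$$
\Phi(y):=\big(\sqrt{1-\epsilon}\,y,\ \sqrt\epsilon\,\sigma(y^1),\dots,\sqrt\epsilon\,\sigma(y^5)\big)\in\mathcal E^{15}.
$$

The first block makes $\Phi$ an embedding. It is isometric because $|\Phi'(y)v|^2=(1-\epsilon)|v|^2+\epsilon|v|^2=|v|^2$. Replacing $\mathcal M$ by $\Phi(\mathcal M)$ thus leaves $D^{\mathcal M}$ unchanged, and $|\Phi(y_i)-\Phi(y_j)|^2=(1-\epsilon)d^{\mathcal M}_{ij}=d^w_{ij}$ on every edge. □

Letting $N\to\infty$, and noting that $c(\epsilon)/\epsilon\to3$ as $\epsilon\to0$, we obtain the following.

**Corollary 1** *For $0<\epsilon\le1/3$, the constant $c(\epsilon)$ in Theorem 2 is the smallest one depending on $\epsilon$ alone. In particular, the factor 3 in the first inequality of Theorem 1 cannot be replaced by a smaller absolute constant.*

## 5 Conclusion

We have derived the error bound of Paprotny and Garcke from an upper bound on each entry of the MVU solution and a lower bound on the sum of its entries. For $\epsilon\le1/3$, these two bounds already determine the worst relative $l^1$-error possible under Assumption 1.

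We have not determined the optimal constant for $\epsilon>1/3$ or in dimensions below five. Also, the configurations of Proposition 1 do not fill the manifold, so a better constant remains possible for dense samples from a fixed manifold.
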